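\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\BR}{\mathrm{BayesRegret}}

\title{Posterior Sampling with Gaussian Process Values:\\ Counterexamples and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior sampling of value functions is a natural way to explore without a model. Fan, Chen and Wang (2018) state that their algorithm GPPSTD has Bayesian regret $\tilde O(\sqrt{HT})$ in deterministic MDPs whose values form a Gaussian process. We show that this theorem is false as stated, so we cannot prove it at full strength. We give a one-page proof of a corrected version. With finitely many actions, a fixed initial state and a moment condition, exact posterior sampling has Bayesian regret $o(\sqrt T)$ for each prior, and hence at most $\sqrt{HT}$ for all large $T$. Counterexamples show that none of these qualifications can simply be dropped.
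\end{abstract}

\section{Introduction}

Regret bounds in Reinforcement Learning (RL) usually grow with the size or the dimension of the environment. Theorem 2 of \citet{fan2018}, the main result of that paper, is a striking exception. It concerns deterministic Markov Decision Processes (MDPs) with possibly infinite state and action sets, whose values follow a Gaussian Process (GP). It asserts that the algorithm GPPSTD has Bayesian regret $\tilde O(\sqrt{HT})$ after $T$ steps in episodes of length $H$. The constant given there depends only on the largest variance of a value.

Does this bound have a simple proof? In the stated generality it has no proof, because there are priors on which no algorithm achieves it. What we prove is therefore \emph{not} the original theorem. We restrict the setting, let the constants depend on the problem, and sample from the exact posterior. The argument of Fan et al.\ also assumes exact sampling, but their algorithm does not in general perform it.

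The results are as follows.
\begin{itemize}
\setlength{\itemsep}{2pt}
\item With finitely many actions, a fixed initial state and a moment condition, the expected regrets of the episodes of exact posterior sampling are square summable. This gives the bound $\sqrt{HT}$ for large $T$, on any state space. The proof uses only conditioning and the Cauchy--Schwarz inequality (Theorem~\ref{thm:upper}).
\item With infinitely many actions, a single GP prior can force regret $\Omega(T/\log T)$ on every algorithm. With finitely many actions, the stated bound cannot hold uniformly over priors (Theorem~\ref{thm:lower}).
\item GPPSTD itself can have regret $\Omega(T^{0.88})$ with three states, two actions, $H=2$ and the correct kernel (Theorem~\ref{thm:gppstd}).
\end{itemize}

\section{Related Work}

Posterior sampling is due to \citet{thompson1933} and was brought to RL by \citet{strens2000}. \citet{osband2013} bounded its regret in finite MDPs, using the fact that the true and the sampled MDP have the same law given the history. \citet{goo2026} obtained the minimax leading term for finite MDPs with bounded rewards and arbitrary priors.

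For GP priors on the model, \citet{chowdhury2019}, \citet{bayrooti2025} and \citet{flynn2026} give bounds that involve an information gain, following \citet{srinivas2012}. The last of these is $\tilde O(H\sqrt{\gamma_TT})$, where $\gamma_T$ is the expected information gain. These analyses are longer than ours, but they treat different settings and allow stochastic transitions, and the recent ones depend far better on $H$. Our proof does not replace them. Lower bounds for GP bandits with standard kernels are given by \citet{scarlett2017} in the frequentist setting and by \citet{scarlett2018} in the one-dimensional Bayesian setting.

The work closest to our upper bound is on bandits. \citet{russo2016} charge the squared regret of each round to the change in the posterior law $p$ of the optimal action. \citet{lattimore2019} measure this change with the potential $\sum_u\sqrt{p(u)}$, and obtain regret $\sqrt{2NK}$ for $N$ arms, $K$ rounds and losses in $[0,1]$. The core of Theorem~\ref{thm:upper} is their method. We adapt it to unbounded returns, which Gaussian values require, and to policies executed under unknown transitions. That a fixed prior can allow regret $o(\sqrt K)$ is also a known phenomenon in Bayesian bandits; see \citet{lattimore2020}.

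\section{Theoretical Analysis}

This section fixes the setting and locates the error in the original argument. It then proves the corrected bound, and shows why the setting has to be restricted.

\subsection{Deterministic MDPs under the GP hypothesis}

An MDP $M$ has states $S$, actions $A$, a transition map $P^M:S\times A\to S$, and reward distributions with means $\bar r^M(s,a)$. Given $M$, each reward is a fresh draw. Let $\mu^M$ be a deterministic policy that is optimal in $M$ for a discount $\gamma\in(0,1]$. All spaces are standard Borel and all these objects are measurable. The true MDP $M^*$ is drawn from a prior $\phi$, and $V^*,Q^*$ denote its optimal value functions.

There are $K=\lceil T/H\rceil$ episodes, each of $H$ steps from a fixed state $s_1$. Call a sequence $u\in A^H$ a \emph{plan}, and let $f(u)$ be its expected total reward in $M^*$. Let $U$ be the plan that $\mu^{M^*}$ follows in $M^*$, and $\tilde U_k$ the plan that the algorithm $\pi$ executes in episode $k$. The Bayesian regret of Fan et al.\ is
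\[
\BR(T,\pi,\phi)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=\E[f(U)-f(\tilde U_k)].
\]
Their GP hypothesis has two readings:
\begin{itemize}
\item[(V)] $V^*$ is a GP on $S$, as assumed in their analysis;
\item[(Q)] $Q^*$ is a centered GP on $S\times A$, as assumed by their algorithm.
\end{itemize}
We give counterexamples under each, with variances at most $1$. Requiring $(V^*,Q^*)$ to be jointly Gaussian would trivialize the problem, since every gap $V^*(s)-Q^*(s,a)$ would be a nonnegative Gaussian variable, hence a known constant.

Let $\cH_k$ be the history before episode $k$, including the algorithm's earlier random draws. \emph{Exact posterior sampling}, written $\pi^{PS}$, draws $M^k\sim\phi(\cdot\mid\cH_k)$ with fresh randomness and runs $\mu^{M^k}$ for one episode.

After their equation (13), Fan et al.\ assert that $\mu^{M^k}$ has the same expected reward in $M^k$ as in $M^*$, because the two MDPs have the same conditional law. This does not follow, as the policy depends on $M^k$. Take one step and two actions with independent $\cN(0,1)$ values. The chosen action then has mean value $1/\sqrt\pi$ in $M^1$ and $0$ in $M^*$. In general the discarded difference has expectation exactly $\Delta_k$, so it is the whole regret.

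\subsection{BayesRegret of Exact Posterior Sampling}

For finite $A$, let $N=|A|^H$. Let $F^2$ be the largest second moment, over plans, of the total reward of an episode in $M^*$. Thus $F\ge0$ is a function of $M^*$, and $|f(u)|\le F$ for all $u$. Put $m=(\E F^4)^{1/4}$.

\begin{theorem}\label{thm:upper}
Let $\phi$ be a prior on deterministic MDPs with a finite action set and $m<\infty$. Under exact posterior sampling, $\sum_{k\ge1}\Delta_k^2\le25m^2N$. Consequently
\[
\BR(T,\pi^{PS},\phi)\le5m\sqrt{N\lceil T/H\rceil}\quad\text{for all }T,
\]
and $\BR(T,\pi^{PS},\phi)=o(\sqrt T)$. In particular, it is at most $\sqrt{HT}$ for all $T\ge T_0(\phi,H)$.
\end{theorem}

\begin{proof}
Let $U_k$ be the plan that $\mu^{M^k}$ follows in $M^k$. Given $\cH_k$, it is independent of $M^*$ and has law $p_k(u)=\Pp(U=u\mid\cH_k)$. Let $O_k$ be the set of plans executed before episode $k$.

\begin{lemma}[Replay]\label{lem:replay}
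Almost surely, if $U_k$ or $\tilde U_k$ lies in $O_k$, then $U_k=\tilde U_k$.
\end{lemma}

Indeed, a posterior sample almost surely reproduces every observed transition. So a plan in $O_k$ visits the same states in $M^k$ and $M^*$, and a policy that follows it in one follows it in the other.

\medskip\noindent\emph{Decomposition.} Let $\rho_k=\Pp(U_k\notin O_k)=\Pp(U\notin O_k)$. By Lemma~\ref{lem:replay}, a new plan is executed whenever $U_k\notin O_k$, so $\sum_k\rho_k\le N$. Put
\[
D_k=\E\big[f(U)\one\{U\in O_k\}-f(U_k)\one\{U_k\in O_k\}\big].
\]
Lemma~\ref{lem:replay} and Cauchy--Schwarz give
\begin{equation}\label{eq:new}
|\Delta_k-D_k|\le\E[F\one\{U\notin O_k\}]+\E[F\one\{U_k\notin O_k\}]\le2m\sqrt{\rho_k}.
\end{equation}

\noindent\emph{One episode.} Fix $k$. Let $Z$ be the observed total reward of episode $k$, multiplied by $\one\{U_k\in O_k\}$. Write
\[
I=\one\{U=U_k\},\qquad p=p_k(U_k),\qquad q=p_{k+1}(U_k)=\E[I\mid\cH_{k+1}].
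\]
Sums over $u$ below omit the plans with $p_k(u)=0$; almost surely these have $u\ne U$ and $p_{k+1}(u)=0$. We have
\begin{equation}\label{eq:identity}
D_k=\E\sum_{u\in O_k}\big(\one\{U=u\}-p_k(u)\big)f(u)
=\E\Big[\frac{I-p}{p}Z\Big]=\E\Big[\frac{q-p}{p}Z\Big].
\end{equation}
The first two equalities average over $U_k\sim p_k$ and the reward noise. The third conditions on $\cH_{k+1}$, which determines $p$ and $Z$. The variables are integrable because $\E[I|Z|/p]\le\E F$.

Factor $q-p=(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$ in \eqref{eq:identity} and apply Cauchy--Schwarz:
\begin{equation}\label{eq:cs}
D_k^2\le\E\Big[\frac{(\sqrt q-\sqrt p)^2}{p^{1/2}}\Big]\cdot\E\Big[\frac{2(q+p)Z^2}{p^{3/2}}\Big].
\end{equation}
Let $\Phi_k=\E\sum_u\sqrt{p_k(u)}\in[0,\sqrt N]$. Since $\E[p_{k+1}(u)\mid\cH_k]=p_k(u)$, expanding the square shows that the first factor is at most
\[
\E\sum_u\frac{\big(\sqrt{p_{k+1}(u)}-\sqrt{p_k(u)}\big)^2}{\sqrt{p_k(u)}}=2(\Phi_k-\Phi_{k+1}).
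\]
In the second factor, replace $q$ by $I$ as in \eqref{eq:identity}, use $\E[Z^2\mid\cH_k,M^*,M^k]\le F^2$, and average over $U_k$. This bounds it by
\[
2\,\E\Big[F^2\Big(\frac1{\sqrt{p_k(U)}}+\sum_u\sqrt{p_k(u)}\Big)\Big]\le4m^2\sqrt N,
\]
where we used Cauchy--Schwarz and $\E[1/p_k(U)]=\E\sum_u1\le N$.

\medskip\noindent\emph{Summation.} The bounds \eqref{eq:cs} now telescope to $\sum_kD_k^2\le8m^2N$. With \eqref{eq:new}, this gives
\[
\Big(\sum_k\Delta_k^2\Big)^{1/2}\le(\sqrt8+2)m\sqrt N\le5m\sqrt N.
\]
Finally, for every $j\ge0$,
\[
\sum_{k\le K}|\Delta_k|\le\sum_{k\le j}|\Delta_k|+\sqrt K\Big(\sum_{k>j}\Delta_k^2\Big)^{1/2}.
\]
Taking $j=0$ gives the explicit bound. Dividing by $\sqrt K$, then letting $K\to\infty$ and afterwards $j\to\infty$, gives $o(\sqrt K)$.
\end{proof}

Gaussianity is needed only to check that $m<\infty$. Suppose (Q) holds with a bounded kernel, and the rewards have variance at most $\sigma^2$. Let $G$ be the maximum of $|Q^*(s,a)|$ over the at most $(H+1)|A|^{H+1}$ pairs whose state is reachable within $H$ steps. The Bellman equation gives $|\bar r^{M^*}(s,a)|\le2G$ along every plan, so $F\le2HG+\sigma\sqrt H$. If the transitions are known, or independent of $Q^*$, then $\E G^4<\infty$ by summing the fourth moments of these Gaussian variables. For arbitrary transitions it suffices that $Q^*$ be separable and almost surely bounded. In that case $\sup|Q^*|$ has all moments, by the theorem of \citet{fernique1970}.

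\subsection{BayesRegret of Arbitrary Algorithms}

The original statement allows infinitely many actions, and its constant does not depend on their number. Each of these features makes it false, whatever algorithm is used.

\begin{theorem}\label{thm:lower}
Fix $H$, $\gamma$ and either reading, {\rm(V)} or {\rm(Q)}. Among priors satisfying that reading, with two states, known deterministic transitions and variances at most $1$:
\begin{itemize}
\item[(a)] there is one with a compact action set such that $\BR(T,\pi,\phi)\ge K/(2\log(K+2))$ for every $\pi$ and every $T$;
\item[(b)] for each large enough $K$, there is one with $K^2$ actions such that $\BR(KH,\pi,\phi)\ge K/2$ for every $\pi$.
\end{itemize}
\end{theorem}

\begin{proof}
Every action leads from $s_1$ to an absorbing state with zero rewards. Action $a$ at $s_1$ pays $f(a)$, with independent Gaussian noise if desired. So $Q^*(s_1,a)=f(a)$ and $V^*(s_1)=\max f$.

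\medskip\noindent\emph{Reading (V).} We use the familiar needle in a haystack. Let $f(a)=\xi-\one\{a\ne\theta\}$, where $\xi\sim\cN(0,1)$ and $\theta$ is independent and uniform on $A$. Then $V^*(s_1)=\xi$. Until it plays $\theta$, the algorithm behaves as it would if all means were $\xi-1$, and that run is independent of $\theta$. For $A=[0,1]$ it therefore almost surely never plays $\theta$, and $\Delta_k=1$. For $|A|=K^2$ we get $\Delta_k\ge1-k/K^2\ge1/2$ when $k\le K$ and $K\ge2$.

\medskip\noindent\emph{Reading (Q).} Let $e(n)$ be the expected maximum of $n$ independent standard normal variables. It increases with $n$, and it is classical that $e(n)\sim\sqrt{2\log n}$.

\begin{lemma}[Adaptive Queries]\label{lem:query}
Let $g(1),\dots,g(n)$ be independent standard normal variables. Suppose each index $i_k$ is a function of $g(i_1),\dots,g(i_{k-1})$ and of randomness independent of $g$. Then $\E g(i_k)\le e(k)$.
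\end{lemma}

To see this, list the values at new indices in order of discovery, and pad the list with fresh normal variables if it ends. Each entry is standard normal given the earlier ones, and $g(i_k)$ is among the first $k$ entries.

For (b), take $f=g$ with $n=K^2$. For all $k\le K$ we get $\Delta_k\ge e(K^2)-e(K)$, which tends to infinity with $K$.

For (a), we add up such examples at all scales. For $j\ge1$ choose $n_j$ with $e(n_j)\ge\max\{1,2e(j)\}$, and put
\[
w_j=\frac1{\log(j+2)}-\frac1{\log(j+3)},\qquad A=\prod_{j\ge1}\{1,\dots,n_j\},\qquad f(a)=\sum_{j\ge1}\frac{w_j}{e(n_j)}\,g_j(a_j),
\]
where all $g_j(i)$ are independent standard normal variables. We have $\sum_jw_j<1$ and $\E\max_i|g_j(i)|\le2e(n_j)+1\le3e(n_j)$. So the series converges uniformly almost surely, and may be integrated term by term. Hence $f$ is a centered GP with continuous paths on the compact set $A$ and with variance below $1$. It is maximized coordinatewise. If $a^k$ is the action played at $s_1$ in episode $k$, then
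\[
\Delta_k=\sum_{j\ge1}w_j\Big(1-\frac{\E g_j(a^k_j)}{e(n_j)}\Big).
\]
Every term is nonnegative. For $j\ge k$, apply Lemma~\ref{lem:query} to $g_j$, counting the other arrays and the noise as independent randomness. It gives $\E g_j(a_j^k)\le e(k)\le e(n_j)/2$. Therefore $\Delta_k\ge\frac12\sum_{j\ge k}w_j=1/(2\log(k+2))$.
\end{proof}

Part (a) refutes the original theorem even if its constant may depend on the prior. Part (b) refutes it for finite MDPs even if $\tilde O$ hides powers of $\log|A|$, and shows that $T_0$ in Theorem~\ref{thm:upper} must depend on the problem.

The same examples with two actions explain the remaining assumptions. If each episode started in a new state carrying an independent copy of the example, each would cost $1/2$ or $e(2)$, and the regret would be linear. So the initial states must be restricted. Under (V), multiplying the penalty $\one\{a\ne\theta\}$ by an independent positive variable of infinite mean makes $\Delta_1$ infinite. So some moment condition is needed.

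\section{Gaussian Process for Posterior Sampling}

It remains to ask whether GPPSTD can replace exact posterior sampling in Theorem~\ref{thm:upper}.

\subsection{Gaussian Process Temporal Difference}

GPPSTD updates its beliefs with the GPTD model of \citet{engel2005}, which we use in its episodic form, with value zero after termination. Suppose an episode visits the state-action pairs $x_1,\dots,x_t$ and then terminates. Its reward vector is modeled as
\[
r=B\,\big(Q(x_1),\dots,Q(x_t)\big)^\top+\cN(0,\sigma^2BB^\top),
\]
where $B$ is the $t\times t$ matrix with $1$ on the diagonal and $-\gamma$ just above it. The entries of $B^{-1}r$ are the discounted returns from each step onward. So GPTD is GP regression of $Q$ on these returns, with independent noise of variance $\sigma^2$. For the identity kernel, different pairs stay independent, and a pair with observed returns $y_1,\dots,y_n$ is given the law
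\begin{equation}\label{eq:gptd}
\cN\Big(\frac{y_1+\dots+y_n}{n+\sigma^2},\ \frac{\sigma^2}{n+\sigma^2}\Big).
\end{equation}

\subsection{GPPSTD}

In each episode GPPSTD draws $Q$ from the GPTD law and acts greedily. Suppose that (Q) holds with the algorithm's kernel, the noise is $\cN(0,\sigma^2)$, and episodes terminate after one step. Then the GPTD law is the exact posterior, and Theorem~\ref{thm:upper} applies to GPPSTD for finite $A$. With two steps this fails, because a good first action is blamed for a bad second one.

\begin{theorem}\label{thm:gppstd}
Let $H=2$, $\gamma=1$ and $0<\sigma\le1$. Run GPPSTD with noise parameter $\sigma$ and the identity kernel on nonterminal pairs. Under either reading there is a prior with three states, two actions, known deterministic transitions and $m<\infty$ such that
\[
\BR(2K,\pi^{GPPSTD},\phi)\ge cK^{1-12\sigma^2}\qquad\text{for all }K\ge2,
\]
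where $c>0$ is absolute. Under {\rm(Q)}, the algorithm's kernel is the true covariance of $Q^*$.
\end{theorem}

\begin{proof}
The states are $s_1$, $s_2$ and a terminal state. At $s_1$, action $0$ pays $X$ and terminates, while action $1$ pays $Y-\max\{W_0,W_1\}$ and leads to $s_2$. At $s_2$, action $b\in\{0,1\}$ pays $W_b$ and terminates. The terminating reward carries independent $\cN(0,\sigma^2)$ noise. Thus $Q^*(s_1,\cdot)=(X,Y)$ and $Q^*(s_2,\cdot)=(W_0,W_1)$.

For (Q), let $X,Y,W_0,W_1$ be independent standard normal variables. For (V), take independent $Y,W_1\sim\cN(0,1)$ and $\eta\sim\cN(0,2)$, and put $X=Y-1$ and $W_0=W_1-|\eta|$. Then $(V^*(s_1),V^*(s_2))=(Y,W_1)$. Both priors have $m<\infty$.

\medskip\noindent\emph{A misleading first episode.} Let $L=\sqrt{6\sigma^2\log(4K)}$, and let $\mathcal E$ be the event that
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(i)] $0\le X\le Y-1$ and $Y\le3$;
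\item[(ii)] the first episode plays action $1$ and then action $0$, and its noise is at most $0$;
\item[(iii)] $W_1-W_0\ge2L+3$.
\end{itemize}
These conditions are independent. The first has a fixed positive probability, and the second has probability $1/8$. The third has probability at least
\[
\Pp\big(2L+3\le\cN(0,2)\le2L+4\big)\ge\frac{e^{-(L+2)^2}}{2\sqrt\pi}\ge\frac{e^{-8-2L^2}}{2\sqrt\pi}.
\]
Hence $\Pp(\mathcal E)\ge c'K^{-12\sigma^2}$ for an absolute $c'>0$. On $\mathcal E$, the return observed for $(s_1,1)$ is at most $3-(2L+3)=-2L$. Its mean in \eqref{eq:gptd} is then at most $-L$.

\medskip\noindent\emph{No recovery.} Condition on $M^*$ and the first episode, within $\mathcal E$. Consider the run that uses the same randomness but is forced to play action $0$ at $s_1$ in episodes $2,\dots,K$. Let $d_k$ be its sampled value of $Q(s_1,1)-Q(s_1,0)$ in episode $k$. By \eqref{eq:gptd} and $X\ge0$, the variable $d_k$ is Gaussian with mean at most $-L$. In particular $\Pp(d_2\ge0)\le1/2$. For $k\ge3$ and $n=k-2$, its variance is
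\[
\frac{\sigma^2}{1+\sigma^2}+\frac{\sigma^2}{n+\sigma^2}+\frac{n\sigma^2}{(n+\sigma^2)^2}\le3\sigma^2,
\]
so $\Pp(d_k\ge0)\le e^{-L^2/(6\sigma^2)}=1/(4K)$. By a union bound, all of $d_2,\dots,d_K$ are negative with probability at least $1/4$. The actual run then coincides with the forced one, and loses $Y-X\ge1$ in each of $K-1$ episodes. The regret of an episode is never negative in this MDP, so the Bayesian regret is at least $(K-1)\Pp(\mathcal E)/4$.
\end{proof}

For $\sigma=0.1$ the regret of GPPSTD is $\Omega(T^{0.88})$. On the same prior, exact posterior sampling has regret $o(\sqrt T)$ by Theorem~\ref{thm:upper}.

\section{Conclusions}

Gaussian values of bounded variance do not imply regret $\tilde O(\sqrt{HT})$, for GPPSTD or for any other algorithm. The bound does hold, with a short proof, for exact posterior sampling with finitely many actions, a fixed initial state, a moment condition and large $T$. Our bound for all $T$ carries the factor $|A|^{H/2}$, and we give no estimate of $T_0$. We leave open whether smoothness of the kernel of $Q^*$ gives exact posterior sampling a bound polynomial in $H$, or one that covers continuous actions.

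\end{document}
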